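# FedPace: Tight Rates and a Sharp Threshold for Fairness-Aware Federated Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning is often required both to serve its clients evenly and to keep their records private. FedFDP, due to Ling et al., penalizes the variance of the client losses with a weight $\lambda$ and comes with an $O(1/T)$ convergence bound. We show that this bound fails even without noise, and we determine the correct dependence on $\lambda$. Consider $N$ clients with $n$ records each, strongly convex losses of unit scale in dimension $d$, and $\rho$-zero-concentrated privacy against the server. When the fairness weights are kept nonnegative, our algorithm FedPace has error
$$O\Big(\frac{(1+\lambda)d+\lambda^2}{Nn^2\rho}+\frac{\lambda^2d}{Nn^4\rho^2}\Big)$$
for every $\lambda$, without smoothness or bounded heterogeneity. Under explicit conditions on $N$, this is optimal up to a constant factor among all interactive protocols. When negative weights are allowed, there is a sharp threshold at $\lambda=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, where $\kappa$ is the condition number. Below it, error of order $d/(Nn^2\rho)$ is attainable. Above it, constant error is unavoidable already in logarithmic dimension.

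## 1 Introduction

In federated learning (FL) [2], several clients train one model through a server while their data stay local. The usual objective is the average of the client losses.

A model with a small average loss can still serve some clients poorly [3]. A direct remedy is to add $\lambda/2$ times the variance of the client losses to the objective [1,4]. The gradient of client $i$ is then multiplied by $1+\lambda(F_i-F)$, where $F_i$ is its loss and $F$ is the average loss.

The clients' messages also reveal information about their records. Differential privacy (DP) limits this leakage by adding noise. For the average loss, the optimal error without a trusted server is known up to logarithmic factors [5,6]. For objectives that emphasize poorly served groups, the closest guarantees assume a trusted curator [7,8].

Ling et al. [1] combine the variance penalty with DP in the algorithm FedFDP. For $L$-smooth, $\mu$-strongly convex losses with gradients bounded by $G$, their main theorem states that
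$$\mathbb E F(w_T)-F^*=O\Big(\frac{LG^2\lambda^2}{\mu^2T}+\frac{L^2\Gamma\lambda}{\mu^2T}+\frac{L\sigma^2C^2d}{\mu^2T\lambda}+\frac{L\,\mathbb E\|w_1-w^*\|^2}{T}\Big).\tag{1}$$
Here $\Gamma$ measures heterogeneity, $\sigma$ is the noise multiplier and $C$ is the clipping bound.

Two difficulties stand in the way of a sharp version of (1). First, the penalty moves the minimizer and can destroy convexity. Second, the weights are private and can be of order $\lambda$, so noise calibrated to a weighted gradient has total variance proportional to $\lambda^2d$. We handle the first difficulty by measuring error in the fair objective and locating exactly where convexity is lost. We handle the second by releasing weights and gradients separately, at random times chosen so that the budget is never exceeded.

This paper makes four contributions.

1. We give a counterexample to (1), and a valid bound on the same quantity for our algorithm (Proposition 1 and Corollary 1).
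2. We prove a convergence bound for FedPace for every $\lambda$ (Theorem 1). It contains neither $L$ nor $\Gamma$, and its leading optimization term does not depend on $\lambda$.
3. We show that each of its three privacy terms is necessary (Theorem 2). To our knowledge, this is the first minimax rate for this problem that includes the dependence on $\lambda$.
4. For the variance penalty with unrestricted weights, we find the exact value of $\lambda$ at which the required amount of data changes from polynomial to exponential in the dimension (Theorem 3).

Section 2 states the problem. Sections 3 and 4 develop the objective and the algorithm. Section 5 presents the main results, and Section 6 proves privacy. Sections 7 and 8 discuss limitations and conclude. The remaining proofs are in Appendix A, and related work is in Appendix B.

## 2 Problem Formulation

We pursue the three goals set in [1].

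- **Goal 1 (Fairness):** a small variance of the client losses.
- **Goal 2 (Privacy):** record-level DP for everything the server sees.
- **Goal 3 (Utility):** a small average loss.

### 2.1 Fairness in FL

Client $i$ holds a dataset $D_i$ of at least $n$ records and has a public weight $p_i>0$, with $\sum_ip_i=1$. Put $p=\max_ip_i$, and write $\mathsf A[u]=\sum_ip_iu_i$ for an average over clients. A federation is *balanced* if $p_i=1/N$ and $|D_i|=n$ for all $i$.

The model lies in a closed convex set $W\subseteq\mathbb R^d$. Let $F_i(w)$ be the mean of the loss $f(w,\xi)$ over $\xi\in D_i$. For $\lambda>0$, define
$$F=\mathsf A[F_i],\qquad \Psi=\mathsf A[(F_i-F)^2],\qquad H=F+\frac\lambda2\Psi .$$
The function $H$ is the objective of [1]. The minimizer of $F$ is $w^*$, and $F^*=F(w^*)$.

Throughout, losses lie in $[0,B]$, gradients have norm at most $G$, and each $F_i$ is $\mu$-strongly convex (Assumptions 1 and 2 in Appendix A.1).

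### 2.2 DP Guarantee in FL

In a *protocol*, the parties append finitely many messages to a transcript $\Pi$, which ends with the output model. The transcript so far determines the next speaker. A message depends only on that transcript and on the speaker's own data and randomness. The server holds no data, and clients may speak any number of times.

**Definition 1 (Zero-concentrated DP [9]).** A protocol is *$\rho$-private* if replacing one record of one client changes the law of $\Pi$ by at most $\alpha\rho$ in Rényi divergence $D_\alpha$, for every $\alpha>1$.

We use the following results from [9].

- Adding $\mathcal N(0,s^2\mathbf I)$ to a query of $\ell_2$-sensitivity $\Delta$ costs $\Delta^2/(2s^2)$.
- Costs add under adaptive composition.
- Replacing $k$ records changes the law by at most $\alpha k^2\rho$ in $D_\alpha$.
- A $\rho$-private protocol is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

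Our bounds are expressed through
$$a=\lambda B,\qquad \nu=\frac1{n^2\rho},\qquad R=\frac{G^2}{\mu}+B,\qquad \Lambda=1+\lambda R,$$
$$V=(1+a)d\nu+a^2\nu+a^2d\nu^2.\tag{2}$$

## 3 Equipping the Fair Objective with Nonnegative Weights

We have $\nabla H=\mathsf A[\tilde q_i\nabla F_i]$, where $\tilde q_i=1+\lambda(F_i-F)$. Both the sensitivity bound and the convergence proof in [1] require such multipliers to be nonnegative. We build this requirement into the objective. With $\mathcal Q=\{q\in\mathbb R^N:q\ge0,\ \mathsf A[q]=1\}$, let
$$M(w)=\max_{q\in\mathcal Q}\Big\{\mathsf A[q_iF_i(w)]-\frac1{2\lambda}\mathsf A[(q_i-1)^2]\Big\}.\tag{3}$$
This is the monotone mean–variance functional [10], also known as the $\chi^2$-penalized robust loss [11,12].

Completing the square shows that the expression in braces equals $H(w)-\frac1{2\lambda}\mathsf A[(q-\tilde q(w))^2]$. The maximizer $q(w)$ is therefore the projection of $\tilde q(w)$ onto $\mathcal Q$ in the norm $\mathsf A[(\cdot)^2]^{1/2}$. It follows that $F\le M\le\min\{H,B\}$, and that **$M=H$ wherever the weights $\tilde q_i$ are nonnegative**. In particular, $M=H$ on all of $W$ when $a\le1$.

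As a maximum of $\mu$-strongly convex functions, $M$ is $\mu$-strongly convex. Let $w_\lambda$ be its minimizer, and define the error of a random model $\hat w$ by
$$\mathcal E(\hat w)=\mathbb E M(\hat w)-M(w_\lambda).$$

The algorithm uses the standard dual form of (3) [11,13]. Put
$$\phi(u)=\max_{q\ge0}\Big\{qu-\frac{(q-1)^2}{2\lambda}\Big\}=\frac{(1+\lambda u)_+^2-1}{2\lambda},\qquad \Phi(w,b)=b+\mathsf A[\phi(F_i(w)-b)].$$
Since $\phi$ is convex and nondecreasing, $\Phi$ is jointly convex. Its gradient is
$$\nabla\Phi=\mathsf A\big[(q_i\nabla F_i,\ 1-q_i)\big],\qquad q_i=q_i(w,b)=\big(1+\lambda(F_i(w)-b)\big)_+ .\tag{4}$$
The definition of $\phi$ gives $\Phi(w,b)\ge M(w)$, with equality when $\mathsf A[q(w,b)]=1$. In that case $q(w,b)=q(w)$. Such a $b$ exists in $[0,B]$, because the mean weight is at least $1$ at $b=0$ and at most $1$ at $b=B$. It therefore suffices to minimize $\Phi$ over $W\times[0,B]$.

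## 4 FedPace: Adding Differential Privacy

### 4.1 Separate Release of Weight and Gradient

The product $q_i\nabla F_i$ has sensitivity of order $(1+a)G/n$. At the optimum, however, $\mathsf A[q^2]\le1+a$, so most weights are far below their worst case. FedPace releases $q_i$ and $\nabla F_i$ with independent noise, and the server multiplies them. The product is unbiased, and the gradient noise is scaled by an estimate of the actual weight.

The price is a product of two noises. If every client reported in all $T$ rounds, this term would make the final error bound grow with $T$. Each client should therefore report rarely and accurately.

### 4.2 Pacing Method for the Privacy Budget

Sampling clients at a fixed rate exhausts the budget of some of them, and dropping those clients biases the gradient. We instead keep a reserve $S_t$ for each client. A client with a low reserve reports more often and spends less on each report.

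Let $h=\min\{1,d\nu\}$ and $S_1=1$. In round $t$, set
$$J_t=\max\Big\{\frac1T,\frac{hS_t^2}4\Big\},\qquad I_t\sim\mathrm{Bernoulli}\Big(\frac1{TJ_t}\Big),\qquad S_{t+1}=S_t+\frac1T-J_tI_t.\tag{5}$$
The client reports when $I_t=1$, at a privacy cost of $\rho J_t/2$.

**Lemma 1.** With probability one, $\sum_{t\le T}J_tI_t\le2$ and $TJ_t-1\le Th$ for all $t\le T$. Moreover, $\mathbb E[1/J_t]\le30/h$.

*Proof.* Clearly $S_t\le2$. Suppose $S_t>0$. If $J_t=1/T$, then $I_t=1$ and $S_{t+1}=S_t$. Otherwise $J_t=hS_t^2/4\le\min\{h,S_t/2\}$. Hence the reserve stays positive, $J_t\le1/T+h$, and $\sum_tJ_tI_t=2-S_{T+1}\le2$.

In the second case, $u=S_{t+1}/S_t-1$ satisfies $u\ge-1/2$. Given the past, it has mean zero and second moment at most $J_t/(TS_t^2)\le1/(4T)$. For $u\ge-1/2$ we have $(1+u)^{-2}\le1-2u+8u^2$. Thus $\mathbb ES_{t+1}^{-2}\le(1+2/T)\,\mathbb ES_t^{-2}$, and $\mathbb E[1/J_t]\le4e^2/h\le30/h$. ∎

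In expectation, each client therefore uploads at most $30\max\{1,n^2\rho/d\}$ times, whatever the value of $T$.

### 4.3 Overall Algorithm

**Algorithm 1 (FedPace).** Set $t_0=32\Lambda(6+40pTd\nu)$ and $\eta_t=16/(t+t_0)$. Start from any public $w_1\in W$ and $b_1=0$.

**SERVER.** For $t=1,\dots,T$:

1. Run (5) independently for each client, obtaining $J_{i,t}$ and $I_{i,t}$.
2. From each client with $I_{i,t}=1$, obtain $(\hat q_i,\hat g_i)=\mathrm{LOCAL}(w_t,b_t,J_{i,t})$.
3. With sums over these clients, set
$$w_{t+1}=\mathrm{Proj}_W\Big(w_t-\frac{\eta_t}{\mu}\sum_ip_iTJ_{i,t}\,\hat q_i\hat g_i\Big),$$
$$b_{t+1}=\mathrm{Proj}_{[0,B]}\Big(b_t-\frac{\eta_t\Lambda}{\lambda}\sum_ip_iTJ_{i,t}(1-\hat q_i)\Big).$$

Return the average $\bar w_T$ of $w_1,\dots,w_T$ with weights proportional to $t+t_0-1$.

**LOCAL**$(w,b,J)$. Using independent noise, return
$$\hat q_i=q_i(w,b)+\mathcal N(0,2a^2\nu/J),\qquad \hat g_i=\nabla F_i(w)+\mathcal N\big(0,(8G^2\nu/J)\mathbf I\big).$$

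## 5 Finding the Cost of the Fairness Parameter

The proofs for this section are in Appendix A. We first record why (1) has to be replaced.

**Proposition 1.** For every $0<\lambda\le1/20$, there is a two-client instance satisfying the assumptions of [1] on which noiseless FedFDP, with the step sizes of their proof, has $F(w_t)\not\to F^*$. Hence (1) is false in general.

**Theorem 1 (Convergence rate of FedPace; simplified form of Theorem 5).** For all $\lambda,\rho>0$ and $T\ge1$,
$$\mathcal E(\bar w_T)=O\Big(\frac RT+\frac{B\Lambda^2}{T^2}+RpV\Big),$$
with an absolute constant. For $T\ge1/(pd\nu)$, the error is $O(\min\{B,RpV\})$.

For comparison with (1), a fixed noise multiplier $\sigma$ with full batches corresponds to $\rho=\Theta(T/\sigma^2)$. In a balanced federation the last term then becomes
$$O\Big(\frac{R\sigma^2\,((1+a)d+a^2)}{Nn^2T}\Big)$$
plus a term of order $T^{-2}$.

Calibrating noise to the weighted gradient, as in private gradient descent [5], would give $(1+a)^2d\nu$ in place of $V$. For $n^2\rho\ge1$, Theorem 1 improves on this by a factor of order $\min\{1+a,\ d,\ n^2\rho\}$.

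**Corollary 1 (Average loss).** We have
$$\mathbb EF(\bar w_T)-F^*\le2\,\mathcal E(\bar w_T)+\frac{2\lambda^2G^2\Psi(w^*)}{\mu}.$$
A term of order $\lambda^2$ is necessary for small $\lambda$, even for the exact minimizer of $H$.

### 5.1 Optimality of the Rate

**Theorem 2 (Lower bound).** Let $G^2=\mu B$ and $1/n^2\le\rho\le1/4$. There are an absolute constant $c>0$, a ball $W$ and a quadratic loss with Hessian $\mu\mathbf I$ with the following property. For every $\rho$-private protocol, the worst-case error over balanced federations is at least

1. $cB\min\{1,(1+a)d\nu/N\}$, if $N\ge1+a$;
2. $cB\,a^2\nu/N$, if $N\ge(1+a)^2$;
3. $cB\,a^2d\nu^2/N$, if $N\ge\max\{(1+a)^2,\ a^2d^2\nu\}$.

The federations used for item 1 satisfy $M=H$ on $W$.

**Corollary 2 (Minimax rate).** In the setting of Theorem 2, let $N\ge(1+a)^2$. Suppose that $n^2\rho\ge\min\{a,d\}$ or that $N\ge a^2d^2\nu$. Then the minimax error is
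$$\Theta\Big(B\min\Big\{1,\ \frac{(1+a)d+a^2}{Nn^2\rho}+\frac{a^2d}{Nn^4\rho^2}\Big\}\Big),$$
and FedPace attains it.

This follows from Theorems 1 and 2, since $n^2\rho\ge\min\{a,d\}$ makes the last term of (2) at most the sum of the other two.

The first term of (2) arises because the objective can concentrate on about $N/(1+a)$ clients. The other two arise because privacy hides which clients carry the weight.

### 5.2 Critical Fairness Parameter $\lambda_c$

We now allow negative weights and minimize $H$ itself. Suppose in addition that each $F_i$ is $L$-smooth, with $\kappa=L/\mu>1$. Define
$$\lambda_c=\frac1B\cdot\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \mu_\lambda=\mu-(L-\mu)\frac{(a-1)_+^2}{4a}.$$
For $a\ge1$ we have $4a\mu_\lambda=\mu(a+1)^2-L(a-1)^2$. Thus $\mu_\lambda$ has the sign of $\lambda_c-\lambda$.

**Theorem 3 (Sharp threshold).**

1. If $\lambda<\lambda_c$, then $H$ is $\mu_\lambda$-strongly convex, and a $\rho$-private protocol achieves
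$$\mathbb EH(\hat w)-\min H=O\big((1+a)^2G^2pd\nu/\mu_\lambda\big).$$
2. If $\lambda>\lambda_c$, there are $c_0,N_0>0$, depending only on $\lambda,B,G,\mu,L$, with the following property. Suppose $N\ge N_0$, $n^2\rho\ge1$ and
$$\min\{d,N\}\ge16\ln(2000Nn^2\rho).$$
Then there is a loss on a ball for which every $\rho$-private protocol has $\mathbb EH(\hat w)-\min H\ge c_0$ on some balanced federation.

Fix the other parameters and a small target error, and consider balanced federations with $N\ge\max\{d,N_0\}$. Below $\lambda_c$, it suffices for $Nn^2\rho$ to be linear in $d$. Above $\lambda_c$, it must exceed $e^{d/16}/2000$, whatever the computation and communication. Passing from $H$ to $M$ removes this barrier.

## 6 Privacy Analysis

The server sees every individual upload. We use neither secure aggregation nor amplification by sampling.

**Theorem 4.** FedPace is $\rho$-private.

*Proof.* The variables in (5) do not depend on the data, so we may draw them in advance and condition on them. Given the transcript so far, $q_i(w_t,b_t)$ has sensitivity at most $a/n$, and $\nabla F_i(w_t)$ has sensitivity at most $2G/n$. Each of the two releases therefore costs at most $\rho J_{i,t}/4$.

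All other messages depend on $D_i$ only through the transcript. By composition and Lemma 1, the total cost is at most $\frac\rho2\sum_tJ_{i,t}I_{i,t}\le\rho$. This holds for every value of the conditioned variables, so it also holds after averaging over them. ∎

## 7 Limitations and Future Work

Our results concern empirical losses and zero-concentrated DP, and we report no experiments. Unlike FedFDP, FedPace evaluates the full local dataset whenever a client reports. It also assumes bounded losses, which takes the place of the loss clipping and bounded loss deviations in [1].

The upper bound holds for all parameters, but we prove it tight only under the conditions of Corollary 2. We do not determine the rate for all $N<(1+a)^2$. We also leave open the critical case $\lambda=\lambda_c$ and the best dependence on $\mu_\lambda$ near it.

## 8 Conclusion

We replaced the convergence bound of FedFDP by a bound that holds for every fairness parameter, and we proved it minimax optimal for sufficiently many clients. With nonnegative weights, the privacy cost of fairness is given by the three terms in (2). With unrestricted weights, the problem becomes exponentially hard as soon as $\lambda$ exceeds $\lambda_c$.

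## References

1. X. Ling, J. Fu, K. Wang, H. Li, T. Cheng, Z. Chen. FedFDP: Fairness-aware federated learning with differential privacy. arXiv:2402.16028.
2. H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS 2017.
3. T. Li, M. Sanjabi, A. Beirami, V. Smith. Fair resource allocation in federated learning. ICLR 2020.
4. S. Malekmohammadi, Y. Yu. Semi-variance reduction for fair federated learning. arXiv:2406.16193.
5. A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. arXiv:2106.09779.
6. C. Gao, A. Lowy, X. Zhou, S. J. Wright. Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690.
7. X. Zhou, R. Bassily. Differentially private worst-group risk minimization. arXiv:2402.19437.
8. D. Xu, M. Ding, Z. Ma, H. Xie, Y. Tao, A. Slaitane, D. Wang. Differentially private non-convex distributionally robust optimization. arXiv:2602.16155.
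9. M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
10. F. Maccheroni, M. Marinacci, A. Rustichini, M. Taboga. Portfolio selection with monotone mean-variance preferences. Mathematical Finance, 2009.
11. D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS 2020.
12. Y. Yu, S. P. Karimireddy, Y. Ma, M. I. Jordan. Scaff-PD: Communication efficient fair and robust federated learning. arXiv:2307.13381.
13. A. Ben-Tal, M. Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. Mathematical Finance, 2007.
14. S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
15. R. Gill, B. Levit. Applications of the van Trees inequality. Bernoulli, 1995.
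16. L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE JSAIT, 2020.
17. M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.
18. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. arXiv:1902.00582.
19. J. Ullman. Tight lower bounds for locally differentially private selection. arXiv:1802.02638.
20. D. Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). ICML 2021.
21. A. Auddy, X. Peng, S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.
22. M. Cairney-Leeming, A. Sanyal, C. H. Lampert. Adaptive sampling and clipping for private worst-case group optimization. arXiv:2602.10820.
23. E. M. Mansouri. The privacy price of tail-risk learning. arXiv:2605.16219.
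24. B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, A. Thakurta. Privacy amplification via random check-ins. NeurIPS 2020.

## A Appendix

The table collects the notation used in the proofs.

| Symbol | Meaning |
|---|---|
| $\mathsf A[u]$, $p$ | $\sum_ip_iu_i$ and $\max_ip_i$ |
| $a$, $\nu$, $h$ | $\lambda B$, $1/(n^2\rho)$ and $\min\{1,d\nu\}$ |
| $R$, $\Lambda$, $R'$ | $G^2/\mu+B$, $1+\lambda R$ and $\Lambda/\lambda=R+1/\lambda$ |
| $w^*$, $w_\lambda$ | minimizers of $F$ and $M$ |
| $\lVert X\rVert_{L^2}$ | $(\mathbb E\lVert X\rVert^2)^{1/2}$ |
| $c$ | a positive absolute constant that may change between lines |

### A.1 Convergence Analysis

**Assumption 1.** For every possible record $\xi$, the loss $f(\cdot,\xi)$ is differentiable. On $W$ it satisfies $0\le f\le B$ and $\|\nabla f\|\le G$.

**Assumption 2.** For all $i$ and $v,w\in W$,
$$F_i(v)-F_i(w)-\nabla F_i(w)^\top(v-w)\ge\tfrac\mu2\|v-w\|^2.$$

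**Assumption 3 (used only in Theorem 3).** The same expression is at most $\frac L2\|v-w\|^2$.

**Theorem 5.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathcal E(\bar w_T)\le\min\Big\{B,\ \frac{3Bt_0^2}{4T^2}+\frac{64A_0}{T}\Big\},\qquad A_0=2R+484\,pTRV.$$

To deduce Theorem 1, note that $t_0/T=O(\Lambda/T+\Lambda pd\nu)$ and $B\Lambda=B+aR\le(1+a)R$. Since $\min\{1,x^2\}\le x$, we get $B\min\{1,(\Lambda pd\nu)^2\}\le RpV$. This gives the first claim. The second follows in the same way from $1/T\le pd\nu$.

*Proof sketch.* We show that $\Phi$ grows quadratically in a suitable norm, and that its optimality gap controls the distance of the weights from the optimal weights. The second moment of an update is then a constant plus a multiple of the gap, and the descent term absorbs that multiple. The details follow.

### A.2 Proof of Theorem 5

Write $z=(w,b)$. Choose $b_\lambda\in[0,B]$ so that $q^*=q(w_\lambda,b_\lambda)$ has mean one. Then $z^*=(w_\lambda,b_\lambda)$ minimizes $\Phi$. Put $\mathrm{gap}(z)=\Phi(z)-\Phi(z^*)$, and use the pair of dual norms
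$$\|(w,b)\|_\circ^2=\mu\|w\|^2+b^2/R',\qquad \|(g,g')\|_*^2=\|g\|^2/\mu+R'g'^2.$$
Let $\Delta_t=\mathbb E\|z_t-z^*\|_\circ^2$ and $e_t=\mathbb E\,\mathrm{gap}(z_t)$.

#### Key Lemma

**Lemma 2 (One round).** $\Delta_{t+1}\le(1-\eta_t/8)\Delta_t-\frac12\eta_te_t+\eta_t^2A_0$.

Put $s=t+t_0$, so that $\eta_t=16/s$. Multiplying Lemma 2 by $s(s-1)$ gives
$$8(s-1)e_t\le(s-1)(s-2)\Delta_t-s(s-1)\Delta_{t+1}+256A_0.$$
Sum over $t\le T$. Since $\sum_t(t+t_0-1)\ge T^2/2$, $\Phi$ is convex and $M\le\Phi$, we obtain
$$\mathcal E(\bar w_T)\le\frac{t_0^2\Delta_1}{4T^2}+\frac{64A_0}{T}.$$
Finally, $\frac\mu2\|w_1-w_\lambda\|^2\le M(w_1)-M(w_\lambda)\le B$ and $B^2/R'\le B$, so $\Delta_1\le3B$. The bound $\mathcal E\le B$ holds because $0\le M\le B$. ∎

#### Proof of Lemma 2

**Step 1: growth.** Fix $z\in W\times[0,B]$. Put $q=q(w,b)$ and $\chi=\mathsf A[(q-q^*)^2]$. We claim that
$$\chi\le2\lambda\,\mathrm{gap}(z),\qquad \|z-z^*\|_\circ^2\le8\,\mathrm{gap}(z).\tag{6}$$

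Let $u_i=F_i(w)-b$, $u_i^*=F_i(w_\lambda)-b_\lambda$, and
$$\delta_i=\phi(u_i)-\phi(u_i^*)-q_i^*(u_i-u_i^*).$$
Optimality of $z^*$ gives $\mathsf A[q_i^*\nabla F_i(w_\lambda)]^\top(w-w_\lambda)\ge0$. Together with $\mathsf A[q^*]=1$ and Assumption 2, this yields
$$\mathrm{gap}(z)=\mathsf A\big[q_i^*(F_i(w)-F_i(w_\lambda))\big]+\mathsf A[\delta]\ge\frac\mu2\|w-w_\lambda\|^2+\mathsf A[\delta].\tag{7}$$
Since $\phi$ is convex and $\lambda$-smooth, $\delta_i\ge(q_i-q_i^*)^2/(2\lambda)$. This proves the first part of (6).

For the second part we show that
$$q_i^*(u_i-u_i^*)^2\le4(B+1/\lambda)\,\delta_i.\tag{8}$$
There are three cases.

- If $q_i^*=0$, the inequality is trivial.
- If $q_i^*>0$ and $q_i>0$, then $\delta_i=\frac\lambda2(u_i-u_i^*)^2$, and we use $q_i^*\le1+a$.
- If $q_i^*>0=q_i$, then $q_i^*/\lambda\le u_i^*-u_i\le2B$. Therefore
$$\delta_i=q_i^*(u_i^*-u_i)-\frac{q_i^{*2}}{2\lambda}\ge\frac{q_i^*(u_i^*-u_i)}2\ge\frac{q_i^*(u_i-u_i^*)^2}{4B}.$$

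Now square the identity $b-b_\lambda=F_i(w)-F_i(w_\lambda)-(u_i-u_i^*)$ and average with weights $p_iq_i^*$. By (8),
$$(b-b_\lambda)^2\le2G^2\|w-w_\lambda\|^2+8(B+1/\lambda)\mathsf A[\delta].$$
Thus $\|z-z^*\|_\circ^2\le3\mu\|w-w_\lambda\|^2+8\mathsf A[\delta]$, and (7) completes the proof of (6).

**Step 2: second moment.** Let $X_i=(\hat q_i\hat g_i,\,1-\hat q_i)$ and $Y=\sum_ip_iTJ_{i,t}I_{i,t}X_i$. Condition on the past and drop the index $t$. The summands of $Y$ are independent, and $\mathbb EY=\nabla\Phi(z)$ by (4).

Since $(1-\mathsf A[q])^2\le\chi$ and $R'\chi\le2\Lambda\,\mathrm{gap}(z)$,
$$\|\mathbb EY\|_*^2\le R\,\mathsf A[q]^2+R'(1-\mathsf A[q])^2\le2R+6\Lambda\,\mathrm{gap}(z).$$
The variance of the $i$th summand is
$$p_i^2\big\{(TJ_i-1)\|\mathbb EX_i\|_*^2+TJ_i\,\mathbb E\|X_i-\mathbb EX_i\|_*^2\big\}.$$
Here $\|\mathbb EX_i\|_*^2\le Rq_i^2+R'(1-q_i)^2$. Independence of the two noises gives
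$$J_i\,\mathbb E\|X_i-\mathbb EX_i\|_*^2\le R\Big(8d\nu q_i^2+2a^2\nu+\frac{16a^2d\nu^2}{J_i}\Big)+2R'a^2\nu.$$
Lemma 1 gives $TJ_i-1\le Td\nu$. The variance of $Y$ is therefore at most
$$pT\,\mathsf A\Big[d\nu\big(9Rq_i^2+R'(1-q_i)^2\big)+2(R+R')a^2\nu+\frac{16Ra^2d\nu^2}{J_i}\Big].$$

We bound the three parts in turn.

- From $0\le q^*\le1+a$ and $\mathsf A[q^*]=1$ we get $\mathsf A[q^{*2}]\le1+a$ and $\mathsf A[(1-q^*)^2]\le a$. Also $R'a\le R(1+a)$. By (6), both $R\,\mathsf A[q^2]$ and $R'\mathsf A[(1-q)^2]$ are at most $2R(1+a)+4\Lambda\,\mathrm{gap}(z)$.
- The second part is at most $R(4a^2+2a)\nu$.
- After averaging over the past, Lemma 1 bounds the third part by $480Ra^2\nu(1+d\nu)$.

Adding these bounds gives, unconditionally,
$$\mathbb E\|Y\|_*^2\le A_0+\Lambda(6+40pTd\nu)e_t=A_0+\frac{t_0}{32}e_t.$$

**Step 3: descent.** The update is a projected gradient step in the norm $\|\cdot\|_\circ$. Nonexpansiveness of the projection and convexity of $\Phi$ give
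$$\Delta_{t+1}\le\Delta_t-2\eta_te_t+\eta_t^2\Big(A_0+\frac{t_0}{32}e_t\Big)\le\Delta_t-\frac32\eta_te_t+\eta_t^2A_0.$$
By (6), $e_t\ge\Delta_t/8$, and the lemma follows. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Take two equally weighted clients with one record each, and
$$F_1(w)=\tfrac12(w-1)^2+1,\qquad F_2(w)=\tfrac12(w+1)^2.$$
Then $\mu=L=1$ and $F(w)=1+w^2/2$. Run FedFDP without noise and with full batches, from $w_1=0$, with $\eta_t=2/t$ and $C=6$. Let the initial loss clipping bound be $9$, and let the initial broadcast loss lie in $[0,9]$. Without noise the adaptive clipping bounds never increase, so every broadcast loss $b_t$ lies in $[0,9]$.

Suppose $|w_t|\le3$. Then the losses lie in $[0,9]$, the gradients have absolute value at most $4$, and $q_i=1+\lambda(F_i(w_t)-b_t)\in[0.55,1.45]$. Gradient clipping is inactive, and
$$w_{t+1}=(1-s_t)w_t+s_t\frac{q_1-q_2}{q_1+q_2},\qquad s_t=\eta_t\frac{q_1+q_2}2\le\frac3t.$$
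Thus $|w_2|\le3$, and $|w_{t+1}|\le3|1-s_t|+s_t\le3$ for $t\ge2$. By induction, the gradients and loss deviations are bounded along the run, as [1] assumes.

We have $q_1-q_2=\lambda(1-2w_t)$. If $w_t\to0$, then $w_{t+1}-w_t=(\lambda+o(1))/t$, which is not summable. This is a contradiction. ∎

*Proof of Corollary 1.* Let $q^\circ=q(w^*)$. The all-ones vector lies in $\mathcal Q$ and projection is nonexpansive, so $\mathsf A[(q^\circ-1)^2]\le\lambda^2\Psi(w^*)$. Using $q^\circ$ in (3) and applying Cauchy–Schwarz,
$$M(w)-M(w^*)\ge\mathsf A\big[q_i^\circ(F_i(w)-F_i(w^*))\big]\ge F(w)-F^*-\lambda G\sqrt{\Psi(w^*)}\,\|w-w^*\|.$$
The subtracted term is at most
$$\frac\mu4\|w-w^*\|^2+\frac{\lambda^2G^2\Psi(w^*)}\mu\le\frac{F(w)-F^*}2+\frac{\lambda^2G^2\Psi(w^*)}\mu.$$
Since $M(w^*)\ge M(w_\lambda)$, the bound follows.

In the example above, $H$ is minimized at $\lambda/(2+2\lambda)$. There $F-F^*=\lambda^2/(8(1+\lambda)^2)$, which proves the last claim. ∎

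### A.4 Proof of Theorem 2

#### Information in a Private Transcript

Let $\pi_\theta$ be the product law on $\{\pm1\}^d$ with mean $\theta$. We use three standard facts about clients with independent random inputs.

**(I1)** The inputs remain independent given $\Pi$. Indeed, after including each client's randomness in its input, every message multiplies the likelihood by a function of at most one input. Consequently, if $U_i$ is a centered function of the input of client $i$, the variables $\mathbb E[U_i\mid\Pi]$ are orthogonal in $L^2$.

**(I2)** Changing $k$ records of one client changes the law of $\Pi$ by at most $\alpha k^2\rho$ in $D_\alpha$, also when the other inputs are random. This follows from group privacy and joint convexity of $(P,Q)\mapsto\int P^\alpha Q^{1-\alpha}$. Letting $\alpha\downarrow1$ gives the bound $k^2\rho$ for KL divergence.

**(I3)** For any law $Q$ on $\{\pm1\}^d$, we have $\|\mathbb E_Qx-\theta\|^2\le2\,\mathrm{KL}(Q\|\pi_\theta)$. This is Hoeffding's lemma combined with the variational formula for KL divergence.

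Suppose the dataset of client $i$ is determined by $x_i\sim\pi_\theta$, and only $k$ of its records depend on $x_i$. By (I2), the mutual information between $x_i$ and $\Pi$ is at most $k^2\rho$. Then (I3) gives
$$\mathbb E\big\|\mathbb E[x_i-\theta\mid\Pi]\big\|^2\le2k^2\rho.\tag{9}$$

The next lemma is a form of the van Trees argument [15,16].

**Lemma 3.** Let $\theta$ be uniform on $[-r,r]^d$, with $r\le1/2$. Given $\theta$, let $m$ clients have datasets determined by independent pairs $(y_i,x_i)$. Here $y_i\in\{0,1\}$ has a law not depending on $\theta$, and $x_i\sim\pi_{y_i\theta}$ given $y_i$. The other datasets are fixed. Suppose that for all $i$ and $\theta$,
$$\mathbb E_\theta\big\|\mathbb E_\theta[y_i(x_i-\theta)\mid\Pi]\big\|^2\le\mathcal I,\tag{10}$$
and that $r^2m\mathcal I\le d$. Then every estimator satisfies $\mathbb E\|\hat\theta(\Pi)-\theta\|^2\ge dr^2/12$.

*Proof.* Let $\psi=\mathbb E[\theta\mid\Pi]$ and $U=\sum_iy_i(x_i-\theta)$. Differentiating the law of the inputs gives $\partial_j\mathbb E_\theta\psi_j=\mathbb E_\theta[\psi_jU_j]/(1-\theta_j^2)$. Integration by parts in $\theta_j$ yields
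$$\mathbb E\|\psi\|^2=\mathbb E[\theta^\top\psi]=\sum_j\mathbb E\Big[\frac{r^2-\theta_j^2}{2(1-\theta_j^2)}\,\psi_j\,\mathbb E_\theta[U_j\mid\Pi]\Big]\le\frac{r^2}2\|\psi\|_{L^2}\sqrt{m\mathcal I}.$$
The last step uses Cauchy–Schwarz and (I1). Hence $\mathbb E\|\psi\|^2\le dr^2/4$. Since $\mathbb E\|\theta\|^2=dr^2/3$, the Bayes risk is at least $dr^2/12$. ∎

When the flag $y_i$ is rare and affects few records, the information is quadratic in its probability. This is the source of the factor $a^2$ in Theorem 2.

**Lemma 4.** In the model of Lemma 3, let $\Pr(y_i=1)=\beta\le1/2$, $dr^2\le1/3$ and $\nu\le1$. Suppose each client has $n$ records, and flipping $y_i$ with $x_i$ fixed changes at most $\rho^{-1/2}$ of them. Then (10) holds with $\mathcal I=600\beta^2\min\{d,1/\nu\}$.

*Proof.* Fix $i$ and $\theta$. Let $Q_{y,x}$ be the law of $\Pi$ given $(y_i,x_i)=(y,x)$. Let $P_y$ be its law given $y_i=y$, and let $P=\beta P_1+(1-\beta)P_0\ge P_0/2$. Put $\ell=dP_1/dP_0$ and $u(\Pi)=\mathbb E_\theta[x_i-\theta\mid\Pi,y_i=1]$. By Bayes' rule, the left side of (10) equals
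$$\beta^2\,\mathbb E_{P_1}\Big[\frac{dP_1}{dP}\|u\|^2\Big]\le2\beta^2\,(\mathbb E_{P_1}\ell^2)^{1/2}(\mathbb E_{P_1}\|u\|^4)^{1/2}.$$
Data processing and (I2) with $\alpha=3$ give
$$\mathbb E_{P_1}\ell^2\le\sum_x\frac{\pi_\theta(x)^3}{\pi_0(x)^2}\int\frac{Q_{1,x}^3}{Q_{0,x}^2}\le e^6\prod_j(1+3\theta_j^2)\le e^7.$$

Let $Z(\Pi)$ be the KL divergence of the law of $x_i$ given $(\Pi,y_i=1)$ from $\pi_\theta$. By Jensen's inequality and (I2) with $\alpha=2$,
$$\mathbb E_{P_1}e^{Z}\le\sum_x\pi_\theta(x)\int\frac{Q_{1,x}^2}{P_1}\le\sum_{x,x'}\pi_\theta(x)\pi_\theta(x')\int\frac{Q_{1,x}^2}{Q_{1,x'}}\le e^{2/\nu}.$$
Thus $P_1(Z\ge2/\nu+t)\le e^{-t}$, and $(\mathbb E_{P_1}Z^2)^{1/2}\le2/\nu+\sqrt2\le4/\nu$.

By (I3), $\|u\|^2\le\min\{4d,2Z\}$. Therefore $(\mathbb E_{P_1}\|u\|^4)^{1/2}\le8\min\{d,1/\nu\}$. Since $16e^{3.5}\le600$, the lemma follows. ∎

#### From Optimization to Estimation

Rescale losses by $B$ and models by $\sqrt{B/\mu}$, so that $B=G=\mu=1$ and $\lambda=a$. Let $W$ be the ball of radius $1/4$ about the origin. A record consists of an *offset* $o\in[1/4,3/4]$ and a *slope* $v$ with $\|v\|\le1/8$. Its loss is
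$$f(w,(o,v))=o+v^\top w+\tfrac12\|w\|^2.$$
Assumptions 1 and 2 hold. Let $o_i$ and $v_i$ be the mean offset and mean slope of client $i$, and put $g=\mathsf A[q_i(0)v_i]$.

Strong convexity gives $\mathcal E(\hat w)\ge\frac12\mathbb E\|\hat w-w_\lambda\|^2$. It therefore suffices to bound this distance from below for a random federation.

**Lemma 5.** We have $\|w_\lambda\|\le\|g\|$. If at most $K$ clients have both a nonzero slope and a positive weight at $0$ or at $w_\lambda$, then
$$\|w_\lambda+g\|\le\frac{aK}{64N}\|g\|.$$

*Proof.* On $\mathbb R^d$, the function $M(w)-\frac12\|w\|^2$ is convex with gradient $\mathsf A[q_i(w)v_i]$. The unconstrained minimizer $w$ of $M$ satisfies $w=-\mathsf A[q_i(w)v_i]$. Monotonicity of the gradient gives $(-w-g)^\top w\ge0$. Hence $\|w\|\le\|g\|\le1/8$, and so $w=w_\lambda$.

Put $\delta=q(w_\lambda)-q(0)$ and $s^2=K/(64N)$. Firm nonexpansiveness of the projection and $\mathsf A[\delta]=0$ give
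$$\mathsf A[\delta^2]\le a\,\mathsf A[\delta_iv_i^\top w_\lambda]\le as\,\mathsf A[\delta^2]^{1/2}\|w_\lambda\|.$$
Therefore $\|w_\lambda+g\|=\|\mathsf A[\delta_iv_i]\|\le s\,\mathsf A[\delta^2]^{1/2}\le as^2\|g\|$. ∎

#### Proof of Item 1

Let $m=\lceil N/(1+a)\rceil\le2N/(1+a)$. The first $m$ clients have offset $1/2$ in all records. In client $i\le m$, exactly $k$ records have slope $x_i/(8\sqrt d)$ and the rest have slope zero. We choose $k$ and the law of $x_i\in\{\pm1\}^d$ below. All other clients have offset $1/4$ and slope zero.

On $W$ we have $a(F-F_i)\le\frac9{32}\cdot\frac{am}N<1$, so $M=H$. Consequently $g=\frac{\omega k}{8n\sqrt d}\,\bar x$, where $\bar x$ is the mean of the $x_i$ and
$$\omega=\frac mN\Big(1+\frac a4\Big(1-\frac mN\Big)\Big)\ge\frac18.$$
The last inequality is clear if $m/N\ge1/2$, and otherwise follows from $m/N\ge1/(1+a)$.

Set $r^2=\min\{1/4,\ d\nu/(2m)\}$. We claim that, for a suitable choice,
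$$\|g\|_{L^2}^2\ge cr^2,\qquad \|\hat g(\Pi)-g\|_{L^2}\ge\tfrac17\|g\|_{L^2}\quad\text{for every estimator }\hat g.\tag{11}$$

*Case $mr^2\ge48$.* Take $k=n$ and the prior of Lemma 3 with all $y_i=1$. By (9), the lemma applies with $\mathcal I=2/\nu$. Also $\mathbb E\|\bar x-\theta\|^2\le d/m\le dr^2/48$. By the triangle inequality, every estimator of $\bar x$ has mean squared error at least $dr^2/48$. Since $dr^2/3\le\mathbb E\|\bar x\|^2\le dr^2$, (11) holds.

*Case $mr^2<48$.* Take the $x_i$ independent and uniform, and let $k=\min\{n,\lfloor\sqrt{d/(4\rho)}\rfloor\}\ge1$. By (9) and (I1),
$$\mathbb E\|\mathbb E[\bar x\mid\Pi]\|^2\le\frac d{2m}=\frac12\mathbb E\|\bar x\|^2.$$
Moreover $(k/n)^2\ge\min\{1,d\nu/16\}\ge mr^2/48$. Again (11) holds.

Lemma 5 gives $\|w_\lambda+g\|\le\|g\|/32$. Applying (11) to $\hat g=-\hat w$, we obtain
$$\|\hat w-w_\lambda\|_{L^2}\ge\Big(\frac17-\frac1{32}\Big)\|g\|_{L^2}\ge cr.$$
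Since $r^2\ge\frac14\min\{1,(1+a)d\nu/N\}$, item 1 follows. ∎

#### Proof of Items 2 and 3

Let $a_0\ge8$ be a large absolute constant. For $a\le a_0$, both items follow from item 1, because $\nu\le1$ and the claimed ratios are at most $1$. For $a>a_0$ and any integer $1\le d'\le d$, we prove that
$$N\ge a^2d'\max\{1,d'\nu\}\quad\Longrightarrow\quad\text{worst-case error}\ \ge\ c\,\frac{a^2\nu\max\{1,d'\nu\}}N.\tag{12}$$
The choice $d'=1$ gives item 2, which implies item 3 when $d\nu\le1$. The choice $d'=d$ gives item 3 when $d\nu>1$.

**The federation.** All slopes lie in the first $d'$ coordinates. Put
$$m=\lfloor N/2\rfloor,\qquad k=\lfloor\rho^{-1/2}\rfloor\le n,\qquad \tau=\frac k{4n}\in\Big[\frac{\sqrt\nu}8,\frac14\Big],\qquad r^2=\frac{a^2\max\{1,d'\nu\}}{600m}.$$
Draw $\theta$ and $(y_i,x_i)_{i\le m}$ as in Lemma 3, in dimension $d'$, with $\Pr(y_i=1)=1/a$.

- In client $i\le m$, every record has slope $x_i/(8\sqrt{d'})$. The first $k$ records have offset $\frac12+\frac14(2y_i-1)$, and the others have offset $\frac12$. Thus $o_i=\frac12+\tau(2y_i-1)$.
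- The other $N-m$ clients have slope zero and offset $\frac12+\frac{N}{a(N-m)}\le\frac34$.

The condition on $N$ gives $d'r^2\le1/200$. Lemmas 3 and 4 therefore apply, with $r^2m\mathcal I=d'$. Define
$$g_0=\frac{a\tau}{8N\sqrt{d'}}\sum_{i\le m}y_ix_i,\qquad g_\theta=\mathbb E[g_0\mid\theta]=\frac{\tau m\,\theta}{8N\sqrt{d'}},\qquad s=\frac{\tau mr}{8N}.$$
Then $\|g_\theta\|\le s$. Lemma 3 and a direct variance bound give
$$\|\hat w+g_\theta\|_{L^2}\ge\frac s{\sqrt{12}},\qquad \|g_0-g_\theta\|_{L^2}^2\le\frac{as^2}{mr^2}\le\frac{600s^2}a.\tag{13}$$

**The minimizer.** By (4), the weights have the form $q_i(w)=a(o_i+v_i^\top w-t(w))_+$, where the level $t(w)$ makes their mean equal to one. At level $1/2$, the last $N-m$ clients alone contribute one to the mean. Hence $t(w)\ge1/2$ for all $w$.

At $w=0$, the clients with $y_i=0$ therefore have weight zero, and those with $y_i=1$ share a weight in $[0,a\tau]$. It follows that $\|w_\lambda\|\le\|g\|\le\|g_0\|$ always.

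Let $\Omega$ be the event $\sum_iy_i\le N/a$. Chebyshev's inequality gives $\Pr(\Omega^c)\le2a/N\le2/a$. Two further bounds hold on $\Omega$.

- At $w=0$ and level $\frac12+2\tau/a$, the mean weight is at most $(1-\tau)+\tau=1$. Thus $t(0)\le\frac12+2\tau/a$, and $\|g-g_0\|\le\frac2a\|g_0\|$.
- We have $\|w_\lambda\|\le\|g_0\|\le\tau/8$, so the clients with $y_i=0$ also have weight zero at $w_\lambda$. Lemma 5 with $K=N/a$ gives $\|w_\lambda+g\|\le\|g_0\|/64$.

Hence $\|w_\lambda+g_0\|\le\zeta\|g_0\|$, where $\zeta=\frac1{64}+\frac2a$ on $\Omega$ and $\zeta=2$ elsewhere. This implies $\|w_\lambda+g_\theta\|\le\zeta s+3\|g_0-g_\theta\|$. For large $a_0$,
$$\|w_\lambda+g_\theta\|_{L^2}\le s\Big(\frac1{64}+\frac2a+2\sqrt{\frac2a}+3\sqrt{\frac{600}a}\Big)\le\frac s8.$$
Together with (13), this gives $\|\hat w-w_\lambda\|_{L^2}\ge s/8$. Since $s^2\ge ca^2\nu\max\{1,d'\nu\}/N$, (12) follows. ∎

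### A.5 Proof of Theorem 3

Both parts rest on one identity. For $v,w\in W$, put $u_i=F_i(v)-F_i(w)$. Expanding the variance gives
$$H(v)-H(w)=\mathsf A[\tilde q_i(w)u_i]+\frac\lambda2\,\mathsf A\big[(u_i-\mathsf A[u])^2\big].\tag{14}$$

#### Below the Threshold

Let $S$ be the set of clients with $\tilde q_i(w)<0$. Put $s=\sum_{i\in S}p_i$ and $\omega=-\sum_{i\in S}p_i\tilde q_i(w)$. The mean losses inside and outside $S$ differ by at most $B$, so
$$\omega\le as(1-s)-s\le\frac{(a-1)_+^2}{4a}.$$
The nonnegative weights have total mass $1+\omega$. In (14), apply Assumption 2 to those clients and Assumption 3 to the clients in $S$. This gives
$$H(v)-H(w)-\nabla H(w)^\top(v-w)\ge\frac{(1+\omega)\mu-\omega L}2\|v-w\|^2\ge\frac{\mu_\lambda}2\|v-w\|^2.$$

Let $T=\lfloor1/(pd\nu)\rfloor$. If $T=0$, any fixed output meets the claimed bound, since $H(w)-\min H\le\|\nabla H(w)\|^2/(2\mu_\lambda)$ and $\|\nabla H\|\le(1+a)G$.

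Otherwise, in each of $T$ rounds every client releases $F_i$, $\nabla F_i$ and $F_i\nabla F_i$ at the current model. Their sensitivities are at most $B/n$, $2G/n$ and $3BG/n$. Each release uses independent Gaussian noise at cost $\rho/(3T)$, so the protocol is $\rho$-private.

Let $\hat F$, $\hat U$ and $\hat Z$ be the three weighted averages. Since $Tpd\nu\le1$, their second moments are $O(B^2)$, $O(G^2)$ and $O(B^2G^2)$. By independence, $\hat U+\lambda(\hat Z-\hat F\hat U)$ is unbiased for $\nabla H$ and has second moment $O((1+a)^2G^2)$.

We now apply the following result of [14]. For a $\mu_\lambda$-strongly convex function with unbiased gradients of second moment at most $\Sigma$, projected SGD with steps $2/(\mu_\lambda(t+1))$ and linearly weighted averaging has error at most $2\Sigma/(\mu_\lambda(T+1))$. Since $T+1\ge1/(pd\nu)$, part 1 follows. ∎

#### Above the Threshold

**The federation.** Let $K=\lceil410Nn^2\rho\rceil$. The hypotheses give $K\le e^{d/16}$ and $Ke^{-N/16}\le1/4$. Hoeffding's inequality and a union bound over random sign vectors give unit vectors $e_1,\dots,e_K$ with pairwise inner products at most $1/2$.

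Let $W$ be the ball of radius $r$ about the origin. The caps $C_j=\{w\in W:e_j^\top w>0.9r\}$ are disjoint, because $\|e_j+e_l\|\le\sqrt3<1.8$ for $j\ne l$.

Give $sN=\lfloor N(a-1)/(2a)\rfloor$ clients the loss $\frac L2\|w\|^2$ in every record. Each of the other $m\ge N/2$ clients holds $n$ copies of a record $x_i\in\{\pm1\}^K$, with loss
$$f(w,x)=B'+\frac{\mu+\beta}2\|w\|^2-\frac\beta2\sum_{j=1}^Kx_j\,(e_j^\top w-0.9r)_+^2,\qquad B'=B-\frac{Lr^2}2.$$
Take $0<\beta\le(L-\mu)/2$. This loss is continuously differentiable, and since the caps are disjoint its curvature on $W$ lies in $[\mu,L]$. For small $r$, Assumptions 1–3 hold.

**The objective.** At $w=0$, the first group has total weight $-\omega$, where $\omega=\lambda B's(1-s)-s$. The second group shares the weight $1+\omega$ equally. Let $\bar x_j=\frac1m\sum_ix_{ij}$ and $\gamma=\omega L-(1+\omega)(\mu+\beta)$. By (14),
$$H(w)=H(0)-\frac\gamma2\|w\|^2-\frac{(1+\omega)\beta}2\sum_j\bar x_j(e_j^\top w-0.9r)_+^2+\mathrm{rem}(w).$$
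Here $0\le\mathrm{rem}\le\lambda L^2r^4/32$, because each $F_i(w)-F_i(0)$ lies in $[0,Lr^2/2]$.

As $\beta,r,1/N\to0$, we have $\omega\to(a-1)^2/(4a)>0$ and $\gamma\to-\mu_\lambda>0$. Fix a small $\beta$, then a small $r$ and a large $N_0$, such that $\omega,\gamma\ge0$ for all $N\ge N_0$ and $\lambda L^2r^4/32\le\beta r^2/800$.

Suppose $\bar x_j=1$ and $\bar x_l\le1/2$ for all $l\ne j$. Every $w\in W\setminus C_j$ then satisfies
$$H(w)-H(re_j)\ge\frac{\beta r^2}{400}-\frac{\beta r^2}{800}=\frac{\beta r^2}{800}.\tag{15}$$

**The protocol cannot find the cap.** Under $P_0$, let all $x_{ij}$ be independent uniform signs. Let $P_j$ be $P_0$ conditioned on $x_{ij}=1$ for all $i$. Put $u_{ij}=\mathbb E_0[x_{ij}\mid\Pi]$ and $s_j=\sum_i\mathbb E_0u_{ij}^2$. By (9), $\sum_js_j\le2Nn^2\rho$.

By Bayes' rule and (I1), the likelihood ratio of the transcript is
$$\frac{dP_j}{dP_0}(\Pi)=\prod_i(1+u_{ij}).$$
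Also by (I1), $\mathbb E_0(\sum_iu_{ij})^2=s_j$. Outside an event of $P_0$-probability at most $20s_j$, we therefore have $|\sum_iu_{ij}|\le1/4$ and $\sum_iu_{ij}^2\le1/4$. In that case the ratio is at least $e^{-1/2}$, because $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$.

Since the caps are disjoint,
$$\frac1K\sum_jP_j(\hat w\notin C_j)\ge e^{-1/2}\Big(1-\frac{1+40Nn^2\rho}K\Big)\ge0.9\,e^{-1/2}>\frac12.$$
Choose $j$ with $P_j(\hat w\notin C_j)>1/2$. Under $P_j$, Hoeffding's inequality shows that some $l\ne j$ has $\bar x_l>1/2$ with probability at most $Ke^{-m/8}\le1/4$. Thus (15) applies to $\hat w$ with probability at least $1/4$. Part 2 follows with $c_0=\beta r^2/3200$. ∎

## B Related Work

Variance penalties across domains or clients appear in [20,4], and [4] notes that the weights stay positive only for small penalties. The convex objective (3) and its dual come from [10,11,13], and Scaff-PD [12] minimizes (3) in FL without privacy. For private FL with the average loss, near-optimal rates are due to [5,6]; see also [21]. As $\lambda\to0$, Corollary 2 recovers the rate $d/(Nn^2\rho)$ that corresponds to the strongly convex empirical bound of [5].

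In the central model, [7,22] study the worst-group loss and [23] studies tail risk. The work [8] privatizes the dual of a divergence-penalized objective over individual records and bounds the gradient norm. These works do not give the dependence on $\lambda$ for a client-level objective with an untrusted server.

Several of our tools are borrowed. The iterate averaging follows [14]. The additivity of information over clients and Lemma 3 follow [15,16]. The last step of Theorem 3 is a selection lower bound in the style of [17,18,19]. Randomized client participation is used in [24] to amplify privacy, whereas (5) uses it to combine unbiased updates with a budget that is never exceeded. To our knowledge, the pacing rule (5), Lemma 4, the three-term rate (2) and the threshold $\lambda_c$ are new.
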